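# Steering Regularized Learning to the Best Attractor of a Game by Noise Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

With noisy gradients and a small constant learning rate, discounted exponential weights concentrates on a "ground state" of its mean dynamics. Azizian et al. showed that the players of a potential game can choose this state by shaping the noise, and they raised the problem of doing so in general games. We solve this problem for smooth *interdependent* games on products of simplices. For finite games, and for analytic payoffs generally, interdependence means that the graph of payoff dependencies is strongly connected.

Each player adds a bounded, zero-mean perturbation to its gradient. The law of this perturbation depends on the player's index, its own scores and its own current payoff, which is assumed to be observed exactly. The mean dynamics are unchanged, and there are no messages, payments or extra state variables.

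For suitable values of two parameters and a small learning rate, the long-run welfare is at least the worst-case time-average welfare of the best attractor, up to any prescribed error. This attractor may be an equilibrium, a cycle or a chaotic set. Stable metastable components obey a Boltzmann–Gibbs law whose energy is, up to scale and the same error, minus their worst-case average welfare. If there are finitely many components and the stable ones are uniquely ergodic, no bounded nondegenerate noise does better, even if it is designed centrally. Strong connectivity cannot be weakened to connectivity.

## 1 Introduction

*Can the players of a game choose where learning takes them,*
*without changing the way they learn on average?*

When a learning process has several attractors, noise decides among them. Azizian, Cauvin, Iutzeler, Malick & Mertikopoulos [2] made this precise for discounted exponential weights. Assuming finitely many metastable components, they proved that play follows a Boltzmann–Gibbs law and concentrates on the components of least energy.

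These energies come from an optimization over paths and spanning trees, and they bear no evident relation to what the players earn. Potential games are the exception: there, a suitably shaped Gaussian noise turns the energy into minus the regularized potential. The problem of extending this steering scheme to more general games closes [2, §4.3].

There are three obstacles to such an extension. First, attractors need not be points, so their quality is a time average. Second, no player observes the welfare. Third, zero-mean noise cannot make it costly to *enter* an attractor, because following the flow is free. Selection must therefore act through exit costs. But if each player can trigger an exit, the cheapest exit reflects one player's payoff rather than the sum.

**Our contributions.** We construct a noise for which a cheap exit requires a rare event from *every* player, with an exponent that records that player's time-average payoff. The following results hold for suitable parameters and small learning rates, and the first three concern interdependent games.

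1. **Welfare guarantee.** Long-run welfare is at least the worst-case average welfare of the best attractor, up to any given error. No finiteness or hyperbolicity is assumed (Theorem 1).
2. **Explicit energies.** Stable metastable components follow a Boltzmann–Gibbs law whose energy is approximately proportional to minus their worst-case average welfare (Theorem 2).
3. **Optimality.** With finitely many components, play concentrates exponentially on the best stable ones. If the stable components are uniquely ergodic, as equilibria and limit cycles are, no bounded nondegenerate noise yields more welfare (Theorem 3).
4. **Necessity of interdependence.** For every dependency graph that is connected but not strongly connected, and discount rate $\lambda<1/2$, no rule based on the players' own observations has the guarantee of Theorem 1 (Theorem 4).

Welfare may be replaced by any sum of continuous, locally observed objectives. With exact gradients, this lets us remove spurious attractors in interdependent min-max games that have an asymptotically stable rest point.

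**Related work.** The closest work is [2], which builds on the theory of Freidlin & Wentzell [5]. Bergin & Lipman [4] showed that state-dependent mutations can select any absorbing class of a finite evolutionary model. There the target is known in advance, whereas here nobody knows the attractors or their welfare.

We borrow two ideas from trial-and-error learning, due to Young [14], Pradelski & Young [11] and Marden, Young & Pao [10]. One is that interdependent players can signal through each other's payoffs. The other is that a product of individual probabilities puts a sum of payoffs in the exponent. These purpose-built automata use realized payoffs only. They select the best pure equilibrium [11] or the best pure profile [10] of a finite game, and [16] extends them to stochastic games. Their sums arise from the cost of *settling* on a profile, which is unavailable here, and they do not address the attractors of a given continuous flow.

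More recently, Wang & Wu [13] obtained max-min selection from value-dependent exploration, and Kiremitci & Sayin [8] obtained optimal equilibria using messages. Other approaches steer learning through payments [15], a controlled drift [1] or a state-dependent metric [9], all of which alter the mean dynamics. To our knowledge, no earlier result selects the best attractor of a general game through uncoupled, unbiased noise.

## 2 Problem setup and blanket assumptions

**2.1. Continuous games.** There are $N\ge2$ players. Player $i$ chooses $x_i$ in a product of simplices $\mathcal X_i\subset\mathbb R^{d_i}$. Its payoff $u_i\colon\mathcal X=\prod_j\mathcal X_j\to[0,1]$ is $C^2$ near $\mathcal X$. We write $v_i=\nabla_{x_i}u_i$ and $v=(v_i)_i$.

Let $\Lambda$ be the softmax map, applied to each simplex. Let $\mathcal Z_i\subset\mathbb R^{d_i}$ consist of the vectors whose coordinates sum to zero on each simplex. Put $\mathcal Z=\prod_i\mathcal Z_i$ and $d=\dim\mathcal Z$, and let $\Pi$ be the orthogonal projection onto $\mathcal Z$. Then $\Lambda=\Lambda\circ\Pi$, and $\Lambda$ maps $\mathcal Z$ diffeomorphically onto the relative interior of $\mathcal X$. We use this map to regard $u_i$ and $v$ as functions of $z\in\mathcal Z$.

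Let $D(z)$ be the directed graph on the players with an edge $i\to j$ when $i\ne j$ and $\nabla_{z_i}u_j(z)\neq0$.

**Assumption 1** (Interdependence). $D(z)$ is strongly connected for a dense set of $z\in\mathcal Z$.

**Example 1.** The *dependency graph* has an edge $i\to j$, $i\neq j$, when $u_j$ depends on $x_i$ at all. A nonzero analytic function is nonzero on an open dense set. So for analytic payoffs, Assumption 1 says exactly that the dependency graph is strongly connected. This covers finite games and episodic Markov games. ✦

**2.2. The learning process.** Given a discount rate $\lambda>0$, a learning rate $\eta>0$ and arbitrary initial scores $y_0$, the players follow

$$y_{n+1}=y_n+\eta\,[\,v(x_n)+U_n+Z_n-\lambda y_n\,],\qquad x_n=\Lambda(y_n).\tag{REW}$$

Here $U_n$ is exogenous gradient noise, possibly zero, and $Z_n$ is noise injected by the players. Let $\mathcal F_n$ be the history before they are drawn. Both have zero mean given $\mathcal F_n$, and $\|U_n\|\le\bar U$ for a fixed constant $\bar U$.

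Put $z_n=\Pi y_n$ and $\Xi_n=\Pi(U_n+Z_n)$. The noise is *bounded* if $\|\Xi_n\|\le C$. It is *admissible* if, in addition, $\operatorname{cov}(\Xi_n\mid\mathcal F_n)\succeq cI$. The constants $C,c>0$ must not depend on $n$ or $\eta$. Admissible noise may be correlated across players, depend on the history, and use full knowledge of the game.

As in [2], we study the mean occupation measure $\pi_n=\frac1n\sum_{s<n}\mathbb P(z_s\in\cdot)$. A *limit law* is a weak accumulation point of $\pi_n$ as first $n\to\infty$ and then $\eta\to0$.

**2.3. The objective.** Each player has a continuous *local objective* $w_i\colon\mathcal Z\to[0,1]$, and $W=\sum_iw_i$. The main case is $w_i=u_i$, for which $W$ is the social welfare.

**Assumption 2** (Information). Player $i$ knows $N$ and its own index. At step $n$ it observes $u_i(z_n)$ and $w_i(z_n)$ exactly.

## 3 Mean dynamics and noise shaping

**3.1. The mean dynamics.** Projecting (REW) gives $z_{n+1}=z_n+\eta(F(z_n)+\Xi_n)$, with mean dynamics

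$$\dot z=F(z):=\Pi v(z)-\lambda z.\tag{MD}$$

These are the regularized replicator dynamics of [2] in score coordinates. The field $F$ is globally Lipschitz, and we write $\Phi$ for its flow.

An *attractor* is a nonempty compact invariant set that uniformly attracts one of its neighborhoods. It is Lyapunov stable, and it uniformly attracts every compact subset of its basin (see, e.g., [3]). A *basin neighborhood* is an open neighborhood whose closure is a compact subset of the basin.

**Definition 1.** The *value* of an attractor $A$ is

$$\operatorname{val}(A)=\min\Big\{\int W\,d\mu:\ \mu\text{ is a }\Phi\text{-invariant probability measure on }A\Big\}.$$

We set $V^*=\sup_A\operatorname{val}(A)$, where $A$ ranges over all attractors.

This is the minimal ergodic average of ergodic optimization [7]. At a rest point it equals $W$, and on a limit cycle it is the average of $W$ over one period.

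Write $z\rightsquigarrow z'$ if, for every $\varepsilon>0$, there are points $z=z^0,\dots,z^m=z'$, with $m\ge0$, and times $t_k\ge1$ such that

$$\sum_{k=1}^m\|\Phi_{t_k}(z^{k-1})-z^k\|^2<\varepsilon .$$

**Definition 2.** A *sink* is an attractor $A$ such that $z\rightsquigarrow z'$ for all $z,z'\in A$. The flow is *tame* if there are finitely many disjoint sinks $A_1,\dots,A_L$ such that every $z$ satisfies $z\rightsquigarrow z'$ for some $z'\in\bigcup_lA_l$.

Asymptotically stable rest points and attracting cycles are sinks. Under the standing finiteness assumption of [2], the flow is tame and its sinks are the stable metastable components [2, Theorem E.1 and Lemmas G.2–G.6]. Our proofs use only Definition 2.

**3.2. The shaping rule.** The rule has two parameters, $\gamma\in(0,1]$ and $K\ge2(N+1)$. Put

$$r_k=K^{2k+1}\quad(0\le k\le N),\qquad h=r_N^{-3},$$

and fix an orthonormal basis of each $\mathcal Z_i$. At every step, player $i$ computes

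$$\tau_i=\frac1{Kd_i}\sum_\alpha y_{i\alpha},\qquad p_i=\frac{\gamma(N+w_i)}K,\qquad q_{ik}=\tau_i-K-k-\frac{u_i}{r_{k-1}}\quad(1\le k\le N).$$

We call $\tau_i$ the player's *clock*. It is a coordinate of the score vector that the softmax ignores. We also use the following terms.

- Player $i$ is *in gate $k$* if $0\le q_{ik}\le h$, and *past gate $k$* if $q_{ik}>h$. A player past gate $k$ is past all earlier gates.
- Its *rank* $\rho$ is $0$ if $\tau_i<K$. Otherwise $\rho$ is one plus the number of gates it is past. It is *excited* if $\rho=N+1$.
- Its *radius* is $r_0$ if $\rho=0$, it is $r_\rho$ if $\rho=i$, and it is $r_{\rho-1}$ otherwise.
- It is *idle* if it is in a gate or if $\tau_i>K+N+1$.

The player then injects

$$Z_i=\zeta_i+K(1+\lambda\tau_i)(1-Y_i)\,\mathbf 1.\tag{SN}$$

The coordinates of $\zeta_i\in\mathcal Z_i$ are standard Gaussians clipped to $[-r,r]$, where $r$ is the player's radius. For an excited player they are instead $\pm r_N$ with equal probability. The player also tosses a coin $\beta_i\sim\operatorname{Bernoulli}(p_i)$ and sets $Y_i=\beta_i/p_i$, except that $Y_i=1$ when it is idle. Given $\mathcal F_n$, all these draws are independent of each other and of $U_n$.

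This noise has zero mean and is admissible, and its definition does not involve $\eta$. With $M=\sup\|v\|+\bar U$, the clocks satisfy

$$\tau_{i,n+1}=\tau_{i,n}+\eta\,[\,1+e_{i,n}-(1+\lambda\tau_{i,n})Y_{i,n}\,],\qquad|e_{i,n}|\le M/K.\tag{1}$$

Informally, the rule works as follows.

- *Clocks measure payoffs.* A clock advances at unit speed and is set back when $\beta_i=1$. To reach $K$, it needs about $K/\eta$ steps with almost no setbacks. This has probability about $\exp(-\gamma(N+\bar w_i)/\eta)$, where $\bar w_i$ is the average of $w_i$ over these steps.
- *Gates enforce unanimity.* In gate $k$ the clock falls quickly, so the gate can only be crossed during a sudden drop in the player's payoff. Such a drop requires someone with radius at least $r_k$. Until the gate has been crossed, only player $k$ can have this radius.
- *Excitement erases barriers.* When all players are excited, play can move anywhere at negligible cost. When none is, leaving an attractor has a cost that stays positive as $\gamma\to0$.

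The rule is discontinuous and depends on $y$ rather than on $x$ alone. It therefore lies outside the smoothness assumption of [2], and we prove the estimates we need directly.

## 4 Metastability analysis and main results

A statement holds *for sharp parameters* if there is $\gamma_0>0$ such that it holds for all $\gamma\le\gamma_0$ and all $K\ge K_0(\gamma)$. These thresholds may depend on the game, on $\lambda$, $\bar U$, $y_0$ and $(w_i)$, and on the objects fixed in the statement. The learning rate $\eta$ is taken small after that, and $n$ is taken large last.

**4.1. The long-run distribution of play.** Our first result makes no assumption on the recurrent structure of (MD).

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that the players use* (SN). *Fix $\delta>0$. Then, for sharp parameters, small $\eta$ and large $n$,*

$$\mathbb E\Big[\frac1n\sum_{s<n}W(z_s)\Big]\ge V^*-\delta.$$

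The next result identifies the energy levels.

**Theorem 2.** *In the setting of Theorem 1, fix disjoint sinks $A,A'$ and $\delta>0$. For sharp parameters, any basin neighborhoods $\mathcal V,\mathcal V'$ of $A,A'$, small $\eta$ and large $n$,*

$$\Big|\frac\eta\gamma\log\frac{\pi_n(\mathcal V)}{\pi_n(\mathcal V')}-\big(\operatorname{val}(A)-\operatorname{val}(A')\big)\Big|\le\delta.$$

Thus play follows a Boltzmann–Gibbs law with temperature $\eta/\gamma$ and energy $-\operatorname{val}$, up to $\delta$. The sizes and depths of the basins no longer appear.

**4.2. The limits of steering.** For tame flows, we can locate the ground state and compare (SN) with every other admissible noise.

**Theorem 3.** *Suppose that the flow is tame, and let $A^*$ be the union of the sinks $A_l$ of largest value.*

*(a) For any admissible noise and any neighborhood $\mathcal V$ of $\bigcup_lA_l$, there is $c>0$ such that $\pi_n(\mathcal V)\ge1-e^{-c/\eta}$ for small $\eta$ and large $n$.*

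*(b) Under Assumptions 1 and 2, the rule* (SN) *with sharp parameters satisfies the same conclusion for every neighborhood of $A^*$.*

*(c) Suppose in addition that each $A_l$ carries a unique invariant probability measure. Then every limit law of* (SN) *with sharp parameters has $\int W\,d\mu=V^*$, whereas every limit law of any admissible noise has $\int W\,d\mu\le V^*$.*

For smooth state-dependent noise, part (a) is contained in [2, Theorems 1 and 4]. Part (c) says that players who know only their own payoffs do as well as a designer who knows the game and controls all the noise.

Call a rule *local* if each $Z_{i,n}$ is a function of private randomness and of player $i$'s own past and present scores, gradients and payoffs.

**Theorem 4.** *Let $\lambda<1/2$, $U_n=0$ and $w_i=u_i$. Let $D$ be a directed graph on the players that is connected but not strongly connected. There are $c>0$ and two games with quadratic payoffs and dependency graph $D$ with the following property. Every local rule with bounded zero-mean noise has, in one of these games, a limit law with $\int W\,d\mu\le V^*-c$.*

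**4.3. Two applications.** The first concerns efficiency in finite games.

**Corollary 1.** *Consider a finite game with a strongly connected dependency graph and a strict Nash equilibrium $x^*$. Let $w_i=u_i$, suppose that Assumption 2 holds, and fix $\delta>0$. For small $\lambda$, and then sharp parameters, small $\eta$ and large $n$, the expected average welfare under* (SN) *is at least $W(x^*)-\delta$.*

In generic games this is the benchmark of [11], now reached by exponential weights with unbiased feedback. The second application concerns the spurious attractors of non-concave games, and of min-max games in particular [6].

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold with $w_i=1-\min\{1,\|F_i\|\}$, which player $i$ can compute when $U_n=0$. Suppose that* (MD) *has an asymptotically stable rest point. Fix $\delta>0$ and a neighborhood $\mathcal V$ of the set of all rest points. Then* (SN) *gives $\pi_n(\mathcal V)\ge1-\delta$ for sharp parameters, small $\eta$ and large $n$, whatever other attractors exist.*

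*Remark 1.* The results are asymptotic, and we do not quantify the thresholds. Gradients may be noisy, but payoffs must be exact. When a sink carries several invariant measures, (SN) ranks it by the worst one, and we do not claim optimality. We also do not claim that following (SN) is in each player's interest; see [12] for obstructions in a related model. ✦

## References

[1] Arapostathis, A., Biswas, A., and Borkar, V. S. Controlled equilibrium selection in stochastically perturbed dynamics. arXiv:1504.04889.

[2] Azizian, W., Cauvin, P.-L., Iutzeler, F., Malick, J., and Mertikopoulos, P. The long-run behavior of regularized learning in games under uncertainty. In *NeurIPS*, 2026.

[3] Benaïm, M. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*. Springer, 1999.

[4] Bergin, J. and Lipman, B. L. Evolution with state-dependent mutations. *Econometrica*, 64, 1996.

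[5] Freidlin, M. I. and Wentzell, A. D. *Random Perturbations of Dynamical Systems*. Springer, 1998.

[6] Hsieh, Y.-P., Mertikopoulos, P., and Cevher, V. The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. In *ICML*, 2021.

[7] Jenkinson, O. Ergodic optimization in dynamical systems. *Ergodic Theory and Dynamical Systems*, 39, 2019.

[8] Kiremitci, S. T. and Sayin, M. O. Decentralized optimal equilibrium learning over dynamic networks. arXiv:2609.17601.

[9] Mahesh, K., Zhang, R., Benjamin, M. R., and Zardini, G. Metric-based equilibrium selection in noncooperative differentiable games. arXiv:2610.07307.

[10] Marden, J. R., Young, H. P., and Pao, L. Y. Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization*, 52, 2014.

[11] Pradelski, B. S. R. and Young, H. P. Learning efficient Nash equilibria in distributed systems. *Games and Economic Behavior*, 75, 2012.

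[12] Shah, V. and Marden, J. R. On the fragility of efficiency: Uncoupled learning with a deviant. arXiv:2610.06548.

[13] Wang, H. and Wu, M. How learning selects equilibria and when it leads to collusion. arXiv:2610.36306.

[14] Young, H. P. Learning by trial and error. *Games and Economic Behavior*, 65, 2009.

[15] Zhang, B. H., Farina, G., Anagnostides, I., et al. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221.

[16] Zhang, R., Zardini, G., Ozdaglar, A., Shamma, J., and Li, N. Equilibrium selection for multi-agent reinforcement learning: A unified framework. arXiv:2406.08844.

## A Overview and preliminary results

Appendix B bounds the rate of leaving an attractor from above. Appendix C bounds the probability of reaching one from below. Appendix D compares the two.

Step $n$ occurs at *time* $\eta n$. Constants in $O(\cdot)$ do not depend on $\gamma$, $K$ or $\eta$. Terms $o(1)$ vanish as $\eta\to0$ with $\gamma$ and $K$ fixed, uniformly in the starting step and state.

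Let $\ell$ be the Lipschitz constant of $F$. Let $\mathcal B\subset\mathcal Z$ be the open ball of radius $1+\sup\|v\|/\lambda$ about the origin. It is forward invariant, every orbit enters it, and it contains every compact invariant set. With bounded noise and $\eta\lambda\le1$, the sequence $z_n$ stays in a compact set $\mathcal D$ that does not depend on $\eta$. Finally, put

$$W_T(z)=\frac1T\int_0^TW(\Phi_t(z))\,dt.$$

**Lemma A.1.** *Let $A$ be an attractor and $\mathcal C$ a compact subset of its basin. Then $\liminf_{T\to\infty}\min_{\mathcal C}W_T\ge\operatorname{val}(A)$. Moreover, $\min_AW_T\le\operatorname{val}(A)$ for every $T>0$.*

*Proof.* As $T\to\infty$, the empirical measures of orbit segments of length $T$ starting in $\mathcal C$ accumulate only at invariant measures on $A$. This gives the first claim. The second holds because $\int W_T\,d\mu=\int W\,d\mu$ for invariant $\mu$. ∎

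Let $a\colon[0,T]\to\mathcal Z$ be a bounded measurable control, and let $\varphi$ solve $\dot\varphi=F(\varphi)+a$ with $\varphi(0)=z_b$. Let $a_s$ be the average of $a$ over $[\eta s,\eta(s+1)]$. The discrete Grönwall inequality gives, for $\eta m\le T$,

$$\|z_{b+m}-\varphi(\eta m)\|\le e^{\ell T}\Big(\max_{m'\le m}\Big\|\eta\sum_{s<m'}(\Xi_{b+s}-a_s)\Big\|+\eta\ell T\sup\|\dot\varphi\|\Big).\tag{A.1}$$

Suppose that $X_s\in\mathcal Z$ are martingale differences whose coordinates are conditionally sub-Gaussian with variance proxy $\varsigma^2$. The maximal Azuma inequality gives

$$\mathbb P\Big(\max_{\eta m\le T}\Big\|\eta\sum_{s<m}X_s\Big\|\ge\kappa\Big)\le2d\exp\Big(-\frac{\kappa^2}{2d\varsigma^2T\eta}\Big).\tag{A.2}$$

**Lemma A.2.** *With bounded noise, every limit law is $\Phi$-invariant, and hence carried by $\mathcal B$.*

*Proof.* Let $f$ be continuous and $t>0$. By (A.1) and (A.2) with $a=0$, we have $\mathbb E|f(z_{b+\lfloor t/\eta\rfloor})-f(\Phi_t(z_b))|=o(1)$. Average over $b<n$, then let $n\to\infty$ and $\eta\to0$. ∎

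Lower bounds on probabilities will come from a change of measure. If $\mathbb Q$ has relative entropy $H$ with respect to $\mathbb P$, the data-processing inequality gives

$$\log\mathbb P(E)\ge-(H+\log2)/\mathbb Q(E).\tag{A.3}$$

We apply this conditionally on $\mathcal F_b$, computing $H$ as the $\mathbb Q$-expected sum of the one-step relative entropies.

**Lemma A.3.** *Let the noise be admissible. Let $\mathcal C$ be compact and $\mathcal O$ open, and suppose that each $z\in\mathcal C$ has $z\rightsquigarrow z'$ for some $z'\in\mathcal O$. For every $\varepsilon>0$ there is $T$ such that, for small $\eta$,*

$$\mathbb P(z_n\in\mathcal O\text{ for some }n\in[b,b+T/\eta]\mid\mathcal F_b)\ge e^{-\varepsilon/\eta}\quad\text{on }\{z_b\in\mathcal C\}.$$

*Proof.* We may assume $z_b\notin\mathcal O$. Fix $\varepsilon'>0$. A chain whose squared jumps sum to less than $\varepsilon'$ keeps this property when its first point is moved slightly. By compactness, finitely many chains serve all of $\mathcal C\setminus\mathcal O$. Let $T$ bound their durations.

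Realize each jump $\Delta$ by adding $t\Delta$, $t\in[0,1]$, to the orbit during the unit of time before the jump. This gives a path ending in $\mathcal O$ whose control satisfies

$$\|a\|\le(1+\ell)\sqrt{\varepsilon'},\qquad\int\|a\|^2\le(1+\ell)^2\varepsilon'.$$

Let $\Sigma_s$ be the conditional covariance of $\Xi_{b+s}$. Define $\mathbb Q$ by the one-step densities $1+\langle\Sigma_s^{-1}a_s,\Xi_{b+s}\rangle$, which are positive for small $\varepsilon'$. Under $\mathbb Q$, the conditional mean of $\Xi_{b+s}$ is $a_s$. By (A.1) and (A.2), the process therefore reaches $\mathcal O$ with $\mathbb Q$-probability $1-o(1)$.

Bounding relative entropy by the $\chi^2$-divergence gives $H\le\sum_s\|a_s\|^2/c\le(1+\ell)^2\varepsilon'/(c\eta)$. Take $\varepsilon'$ small and apply (A.3). ∎

**Lemma A.4.** *Under* (SN), *for large $K$ and small $\eta$, the clocks stay in $[-1/\lambda,K+N+2]$. In one step a clock rises by at most $\eta(1+M/K)$. Moreover, $\tau_i$ and $q_{ik}$ change by at most $C\eta$ in one step, where $C$ depends on $\gamma$ and $K$.*

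*Proof.* For large $K$, the clocks start in this interval. By (1),

$$1+\lambda\tau_{i,n+1}=(1+\lambda\tau_{i,n})(1-\eta\lambda Y_{i,n})+\eta\lambda(1+e_{i,n}).$$

Since $Y_{i,n}\le K/(\gamma N)$, this quantity stays nonnegative for small $\eta$. The bound on the rise then follows from (1). Above $K+N+1$ a player is idle and its clock falls, which gives the upper end of the interval. All increments of $\tau$ and $z$ are now at most a constant times $\eta$. ∎

## B Leaving an attractor

**B.1. Sojourns.** Fix an attractor $A$, a basin neighborhood $\mathcal V$ and $\delta\in(0,1)$. By stability and Lemma A.1, we can choose a compact neighborhood $\mathcal U$ of $A$, a time $T_1\ge1$ and a tolerance $\kappa>0$ with the following properties.

- The closed $\kappa$-neighborhood of $\Phi_t(\mathcal U)$ lies in $\mathcal V$ for all $t\ge0$, and in $\mathcal U$ for $t\in[T_1,T_1+1]$.
- $W_{T_1}\ge\operatorname{val}(A)-\delta$ on $\mathcal U$.
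- $W$ varies by at most $\delta$ between points of $\mathcal V$ at distance at most $\kappa$.

A *sojourn* starts at step $n_0$ if none is in progress and

$$z_{n_0}\in\mathcal U,\qquad\max_i\tau_{i,n_0}\le1.\tag{B.1}$$

We cut it into blocks of $\lceil T_1/\eta\rceil$ steps. It ends at the first step $n>n_0$ at which one of the following occurs.

- *Excitation:* some player is excited.
- *Deviation:* $\|z_n-\Phi_{\eta(n-b)}(z_b)\|>\kappa$, where $b<n$ is the latest start of a block.

The sojourn is *in progress* on $[n_0,n)$. At these steps $z$ lies in $\mathcal V$, and each block starts in $\mathcal U$. For small $\eta$, the average of $W$ over a complete block is at least $\operatorname{val}(A)-3\delta$. So every interval of steps $J\subset[n_0,n)$ satisfies

$$\eta\sum_{s\in J}W(z_s)\ge(\operatorname{val}(A)-3\delta)\,\eta|J|-2N(T_1+1).\tag{B.2}$$

We say that sojourns *end at rate at most $P_{\rm out}$* if, for all $n$,

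$$\mathbb E[\#\text{ sojourns ended by step }n]\le P_{\rm out}\sum_{b<n}\mathbb P(z_b\in\mathcal V).\tag{B.3}$$

**B.2. The exit rate.**

**Proposition B.1.** *Under* (SN), *for sharp parameters and small $\eta$, sojourns end at rate at most $\exp(-\gamma(N^2+\operatorname{val}(A)-6\delta)/\eta)$.*

*Proof.* **Step 1: Deviations.** Clipping a symmetric variable does not increase its moment generating function. So while nobody is excited, the coordinates of $\Xi_n$ are sub-Gaussian with variance proxy $1+\bar U^2$, whatever the radii are.

Apply (A.1) and (A.2) to the noise stopped at the end of the sojourn. A given block ends in a deviation with conditional probability at most $2de^{-c_0/\eta}$, where $c_0>0$ does not depend on $\gamma$ or $K$. Hence deviations contribute at most $2de^{-c_0/\eta}$ to the rate. We take $\gamma\le c_0/(N^2+N+1)$.

In Steps 2 and 3, we consider a sojourn $[n_0,n)$ that ends by excitation. Let $\bar n$ be the smallest step such that $\max_i\tau_{i,s}\ge K$ for all $s\in[\bar n,n]$. Then $\bar n>n_0$. At step $\bar n$ all clocks are below $K+2\eta$, so nobody is past a gate.

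**Step 2: Every clock is at least $K$ at some step in $[\bar n,n)$.** Fix $k$. Let $s+1\in(\bar n,n]$ be the first step after $\bar n$ at which some player $j$ is past gate $k$. By Lemma A.4, for small $\eta$, player $j$ is in gate $k$ at step $s$.

At step $s$ all ranks are at most $k$. Suppose that $\tau_{k,s}<K$. Then every radius is at most $r_{k-1}$, so $|u_j(z_{s+1})-u_j(z_s)|=O(\eta r_{k-1})$. Since $j$ is idle and $\tau_{j,s}\ge K$, equation (1) gives, for large $K$,

$$q_{jk,s+1}-q_{jk,s}\le\eta\,(M/K-\lambda K+O(1))<0.$$

This contradicts the crossing. Hence $\tau_{k,s}\ge K$.

**Step 3: Excitation has a large cost.** Let $\chi(\tau)=\min\{1,(\tau-\sqrt K)_+\}$ and $m=\lceil(N+2)K/\eta\rceil$. Define

$$\mathcal E_b=\eta\sum_{s=b}^{b+m-1}\sum_i\chi(\tau_{i,s})\,p_{i,s}.$$

We claim that, for $b=\max\{n_0,n-m\}$ and large $K$,

$$\mathcal E_b\ge\gamma\,(N^2+\operatorname{val}(A)-4\delta).\tag{B.4}$$

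Each step in $[\bar n,n)$ has a player with $\chi=1$, and $p_{i,s}\ge\gamma N/K$ always. So if $\eta(n-\bar n)\ge(N+1)K$, then $\mathcal E_b\ge\gamma(N^2+N)$. This proves (B.4) in that case, because $\operatorname{val}(A)\le N$.

Suppose now that $\eta(n-\bar n)<(N+1)K$, and put $\nu=\lceil(K-2\sqrt K)/\eta\rceil$. By the speed bound in Lemma A.4, a clock that is at least $K$ was at least $\sqrt K+1$ during the preceding $\nu$ steps. In view of (B.1), this gives $\bar n-\nu>n_0$. Since also $n-(\bar n-\nu)\le m$, we have $\bar n-\nu\ge b$.

By Step 2, each player $k$ has a first step $n_k\in[\bar n,n)$ with $\tau_{k,n_k}\ge K$. The following two families of pairs $(k,s)$ are disjoint, and $\chi(\tau_{k,s})=1$ on both:

$$I_1=\{(k,s):n_k-\nu\le s<n_k\},\qquad I_2=\{(k,s):\bar n\le s<n,\ \tau_{k,s}\ge K\}.$$

Moving player $k$'s window in $I_1$ back to $[\bar n-\nu,\bar n)$ changes its sum of $w_k$ by at most $n-\bar n$. Also $|I_2|\ge n-\bar n$. Therefore

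$$\sum_{I_1}(N+w_k(z_s))\ge N^2\nu+\sum_{s=\bar n-\nu}^{\bar n-1}W(z_s)-N(n-\bar n),\qquad\sum_{I_2}(N+w_k(z_s))\ge N(n-\bar n).$$

Adding these and using (B.2), we obtain

$$\mathcal E_b\ge\frac\gamma K\Big[(N^2+\operatorname{val}(A)-3\delta)(K-2\sqrt K)-O(1)\Big].$$

This proves (B.4).

**Step 4: A large cost is unlikely.** Let $b$ now be any fixed step, and let $\Psi(\tau)=\int_{-\infty}^\tau\chi$. The function $\chi$ is $1$-Lipschitz and vanishes below $\sqrt K$. So (1) and Lemma A.4 give

$$\Psi(\tau_{i,s+1})-\Psi(\tau_{i,s})\le\eta\big[2-\lambda\sqrt K\,\chi(\tau_{i,s})Y_{i,s}\big]+C^2\eta^2.$$

Sum over $b\le s<b+m$ and use $0\le\Psi\le2K$. This gives $\eta\sum_s\chi(\tau_{i,s})Y_{i,s}=O(\sqrt K)$. Hence, on every sample path,

$$\eta\sum_{s=b}^{b+m-1}\sum_i\chi(\tau_{i,s})\,p_{i,s}Y_{i,s}=O(\gamma/\sqrt K).\tag{B.5}$$

Put $G_{i,s}=p_{i,s}(1-1/K-Y_{i,s}\log K)$. For a player who is not idle,

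$$\mathbb E[e^{G_{i,s}}\mid\mathcal F_s]=e^{p_{i,s}(1-1/K)}\big(1-p_{i,s}(1-1/K)\big)\le1.$$

For an idle player, $G_{i,s}\le0$. By Jensen's inequality, the same bound holds for $\chi(\tau_{i,s})G_{i,s}$. The coins are conditionally independent, so $\exp(\sum_{s\ge b}\sum_i\chi(\tau_{i,s})G_{i,s})$ defines a supermartingale. Markov's inequality and (B.5) yield, for every $t$,

$$\mathbb P(\mathcal E_b\ge\gamma t\mid\mathcal F_b)\le\exp\Big(-\frac\gamma\eta\Big[\Big(1-\frac1K\Big)t-O\Big(\frac{\log K}{\sqrt K}\Big)\Big]\Big).$$

By Step 3, each sojourn ending by excitation contains a step $b$ with $z_b\in\mathcal V$ at which (B.4) holds. Different sojourns give different steps. So for large $K$, excitation contributes at most $\exp(-\gamma(N^2+\operatorname{val}(A)-5\delta)/\eta)$ to the rate. Adding the contribution from Step 1 completes the proof. ∎

## C Reaching an attractor

**Proposition C.1.** *Suppose that Assumption 1 holds and the players use* (SN). *Fix $\gamma,\delta\in(0,1]$, an attractor $A$ and a neighborhood $\mathcal U$ of $A$. For every large $K$ there is $T$ such that, for small $\eta$ and on $\{z_b\in\mathcal B\}$,*

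$$\mathbb P\big(\text{(B.1) holds at some step in }(b,b+T/\eta]\mid\mathcal F_b\big)\ge\exp\Big(-\frac\gamma\eta\big(N^2+W_K(z_b)+\delta\big)\Big).$$

*Proof.* We condition on $\mathcal F_b$, write $z=z_b$, and measure time from step $b$. Rounding times to multiples of $\eta$ only produces $o(1)$ terms.

**Step 1: Tilting one coordinate.** Let $\zeta$ be a coordinate of $\zeta_i$, and let $\xi$ be a standard Gaussian. Then $\mathbb E|\zeta|\ge\mathbb E\min\{|\xi|,1\}>1/2$. We give $\zeta$ a prescribed mean $a$ in one of two ways.

- **(T1)** If $|a|\le\mathbb E|\zeta|$, use the density $1+a\operatorname{sign}(\zeta)/\mathbb E|\zeta|$. The relative entropy is at most $a^2/(\mathbb E|\zeta|)^2$. This is at most $4a^2$ for any player, and it equals $a^2/r_N^2$ for an excited one.
- **(T2)** If $|a|$ is at most the player's radius $r$, the mean $a$ can be produced with relative entropy at most $r_N^2$. For an excited player, use (T1). Otherwise mix the law of $\zeta$ with a point mass at $r\operatorname{sign}(a)$ of weight $|a|/r$. The density is then at most $1/\mathbb P(\xi\ge r)\le e^{r^2}$.

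**Step 2: Points where signals can be sent.** Define

$$\sigma(z)=\min_S\ \max_{i\in S,\ j\notin S,\ \mathsf e}|\partial_{\mathsf e}u_j(z)|,\qquad\hat\sigma(z)=\min_{1\le m\le N^2}\sigma(\Phi_{6m}(z)).$$

Here $S$ ranges over nonempty proper sets of players, and $\mathsf e$ over the basis of $\mathcal Z_i$. The function $\sigma$ is continuous, and it is positive exactly where $D(z)$ is strongly connected. Each $\Phi_t$ is a homeomorphism, so by Assumption 1, $\hat\sigma>0$ on an open dense set.

Choose $\alpha>0$ with $4(1+\ell)^2\alpha^2\le\gamma\delta/2$. The function $z\mapsto\max_{\|\Delta\|\le\alpha}\hat\sigma(z+\Delta)$ is continuous and positive. So it is at least some $2\sigma_0>0$ on $\mathcal B$. The constant $\sigma_0$ does not depend on $K$.

**Step 3: The reference path.** Put

$$t_0=K+2(M+1+1/\lambda),\qquad t_m=t_0+1+6m\quad(1\le m\le N^2),\qquad t_*=t_{N^2}+3.$$

The path $\varphi$ starts at $z$ and has zero control except in the following three phases.

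*Shift.* On $[t_0,t_0+1]$, let $\varphi(t)=\Phi_t(z)+(t-t_0)\Delta$. By Step 2 we can choose $\|\Delta\|\le\alpha$ so that the points $z^m=\Phi_{6m}(\varphi(t_0+1))$ satisfy $\sigma(z^m)\ge2\sigma_0$. The control has norm at most $(1+\ell)\alpha<1/2$.

*Bursts.* Burst $m$ occupies $[t_m,t_m+h]$. The bursts form $N$ consecutive stages of $N$ bursts each, and each burst *serves* one player.

Consider burst $m$ in stage $k$. Let $S$ be the set of players already served in this stage, or $S=\{k\}$ if there are none. Choose a *sender* $i\in S$, a player $j\notin S$ and a basis vector $\mathsf e$ of $\mathcal Z_i$ with $|\partial_{\mathsf e}u_j(z^m)|\ge2\sigma_0$. Apply the control $\pm r_k\mathsf e$, with the sign that decreases $u_j$. This burst serves $j$. Thus every player is served once in each stage.

The burst controls have total $L^1$ norm at most $N^2r_Nh=N^2r_N^{-2}$. By Grönwall's inequality, $\|\varphi-z^m\|=O(r_N^{-2})$ during burst $m$. So for large $K$,

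$$u_j(\varphi(t_m+h))-u_j(\varphi(t_m))\le-\sigma_0r_kh/2.\tag{C.1}$$

*Transfer.* On $[t_*,t_*+1]$, the path moves along a straight line to a point of $A$. This takes a control of norm $O(1)$. Afterwards $\varphi$ stays in $A$.

**Step 4: The tilted law.** Under $\mathbb Q$, all coins equal $0$ until time $t_*+1$. At each step $s$, we give the vector $(\zeta_i)_i$ the mean $a_s$. We use (T1) during the shift and the transfer, and (T2) during the bursts. The conditional law of $U_n$ is unchanged.

The tilt is skipped if it is *unavailable*. This means that the sender's radius is below $r_k$ during a burst of stage $k$, or that some player is not excited during the transfer.

Let $T=t_*+2+\lambda^{-1}\log(8K)$. Let $E$ be the event that the partial sums of $\eta(\Xi_s-\mathbb E_{\mathbb Q}[\Xi_s\mid\mathcal F_s])$ have norm at most $\eta^{1/4}$ up to time $T$. By (A.2), $\mathbb Q(E)=1-o(1)$. On $E$, by (A.1), the process stays within $o(1)$ of $\varphi$ as long as no tilt has been skipped.

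**Step 5: On $E$, no tilt is skipped.** Until time $t_*+1$, a player who is not idle has clock speed at least $1-M/K\ge1/2$. An idle player's clock falls at speed at most $2\lambda K$. Also, gate $k$ lies in $\{K+k\le\tau\le K+k+2/K\}$.

For $0\le k\le N$, say that a player has *cleared level $k$* if its clock is at least $K+k+1/2$. For small $\eta$, these bounds show that a cleared level stays cleared until time $t_*+1$. A player who has cleared level $k$ has rank at least $k+1$. By the choice of $t_0$, everyone has cleared level $0$ by time $t_0$.

*Claim.* Suppose that burst $m$ belongs to stage $k$ and serves $j$, and that no tilt is skipped up to the end of this burst. If $j$ has cleared level $k-1$ by time $t_m-4$, then it clears level $k$ by time $t_m+2$.

Suppose not. On $[t_m-4,t_m+2]$, player $j$ can then be idle only in gate $k$, and the only control is burst $m$. Let

$$\tilde q=\tau_j-K-k-u_j(\varphi)/r_{k-1}.$$

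For small $\eta$ we have $|\tilde q-q_{jk}|\le h$, so $j$ is not idle when $\tilde q\notin[-h,2h]$. Outside the burst, $u_j(\varphi)/r_{k-1}$ has speed $O(1/K)$. Hence, outside the burst, $\tilde q$ grows at speed at least $1/4$ whenever $\tilde q\notin[-h,2h]$.

At time $t_m-4$ we have $\tilde q\ge-3/4$. So $\tilde q$ reaches $-h$ before the burst. Its steps are $o(1)$, so it is at least $-2h$ when the burst begins. By (C.1) and $r_k/r_{k-1}=K^2$, its increase during the burst is at least

$$(\sigma_0K^2/2-2\lambda K)\,h-o(1)\ge5h$$

for large $K$. Thus $\tilde q\ge3h$ when the burst ends, and $\tilde q$ keeps growing afterwards. The clock is then above $K+k$ and has speed at least $1/2$. It clears level $k$ before time $t_m+2$, which proves the claim.

We now argue by induction over the bursts. Four time units before the first burst of stage $k$, all players have cleared level $k-1$. So player $k$ has rank at least $k$, and hence radius at least $r_k$. By the claim, each player served in stage $k$ has rank at least $k+1$ before the next burst, and hence also radius at least $r_k$. All burst tilts are therefore available. After stage $N$ everyone is excited, so the transfer is available as well.

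**Step 6: Conclusion.** After time $t_*+1$ the coins have their original law. Equation (1) reads

$$\tau_{i,s+1}=(1-\eta\lambda)\tau_{i,s}+\eta e_{i,s}+\eta(1+\lambda\tau_{i,s})(1-Y_{i,s}).$$

The last terms are martingale differences of size at most a constant times $\eta$, so their discounted sum has variance $o(1)$. At time $t_*+1$ the clocks are below $2K$. Hence, with $\mathbb Q$-probability $1-o(1)$, they are all at most $1/2+M/(\lambda K)\le1$ at time $T$. On $E$, the state is then in $\mathcal U$. Thus (B.1) holds at time $T$ with $\mathbb Q$-probability $1-o(1)$.

It remains to bound $\eta H$. Forcing a coin to be $0$ costs $-\log(1-p_i)\le p_i+p_i^2$. Since $t_*=K+O(1)$, and $\varphi$ follows the flow on $[0,K]$, the coins contribute at most

$$\frac\gamma K\int_0^{t_*+1}\big(N^2+W(\varphi(t))\big)\,dt+O(1/K)+o(1)=\gamma\big(N^2+W_K(z)\big)+O(1/K)+o(1).$$

The shift contributes at most $4(1+\ell)^2\alpha^2\le\gamma\delta/2$. The bursts contribute at most $N^2r_N^2(h+2\eta)=O(1/K)+o(1)$. The transfer contributes $O(r_N^{-2})$. For large $K$ and small $\eta$, the result follows from (A.3). ∎

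## D Long-run distribution

**D.1. Balancing entries and exits.**

**Lemma D.1.** *Suppose that sojourns end at rate at most $P_{\rm out}$. Let $\mathcal C$ be a Borel set. Suppose that, on $\{z_b\in\mathcal C\setminus\mathcal V\}$, the starting condition of a sojourn is met in $(b,b+m]$ with conditional probability at least $P_{\rm in}$. Then, with $C_\eta$ independent of $n$,*

$$\pi_n(\mathcal C\setminus\mathcal V)\le\frac{mP_{\rm out}}{P_{\rm in}}\,\pi_n(\mathcal V)+\frac{C_\eta}n.$$

*Proof.* If $z_b\notin\mathcal V$, no sojourn is in progress at step $b$. So a sojourn starts in $(b,b+m]$ whenever the starting condition is met there. Each start is counted by at most $m$ values of $b$, and starts outnumber ends by at most one. By (B.3),

$$P_{\rm in}\sum_{b<n}\mathbb P(z_b\in\mathcal C\setminus\mathcal V)\le m\Big(1+P_{\rm out}\sum_{b<n+m}\mathbb P(z_b\in\mathcal V)\Big).$$

Divide by $nP_{\rm in}$. ∎

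For $\theta\in\mathbb R$, define the open set $\mathcal O_\theta=\{z\in\mathcal B:W_K(z)<\theta\}$.

**Proposition D.1.** *In the setting of Theorem 1, fix an attractor $A$, a basin neighborhood $\mathcal V$ and $\delta\in(0,1)$. For sharp parameters, the following holds for every $\theta$. Let $\mathcal C$ be either $\mathcal O_\theta$, or a compact set each of whose points $z$ has $z\rightsquigarrow z'$ for some $z'\in\mathcal O_\theta$. Then, for small $\eta$,*

$$\pi_n(\mathcal C\setminus\mathcal V)\le e^{-\gamma(\operatorname{val}(A)-\theta-\delta)/\eta}\,\pi_n(\mathcal V)+C_\eta/n.$$

*Moreover, $\liminf_n\pi_n(\mathcal V)>0$.*

*Proof.* Proposition B.1, applied with $\delta/24$, gives

$$P_{\rm out}=e^{-\gamma(N^2+\operatorname{val}(A)-\delta/4)/\eta}.$$

To reach $\mathcal O_\theta$ from $\mathcal C$, use Lemma A.3 with $\varepsilon=\gamma\delta/4$ if needed. At the first visit to $\mathcal O_\theta$, apply Proposition C.1 with $\delta/4$. This gives

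$$P_{\rm in}=e^{-\gamma(N^2+\theta+\delta/2)/\eta},$$

with $m$ at most a constant times $1/\eta$. For small $\eta$ we have $m\le e^{\gamma\delta/(4\eta)}$, and Lemma D.1 gives the inequality.

Every orbit enters $\mathcal B=\mathcal O_{N+1}$. So the same entry bound applies with $\mathcal C=\mathcal D$ and $\theta=N+1$. From any state, $\mathcal V$ is therefore visited within a fixed number of steps with probability bounded below. This proves the last claim. ∎

**D.2. Proofs of the main results.** We may take $\delta<1$ throughout.

*Proof of Theorem 1.* Choose an attractor $A$ with $\operatorname{val}(A)\ge V^*-\delta$ and a basin neighborhood $\mathcal V$. Put $\theta=\operatorname{val}(A)-2\delta$. By Lemma A.1, $\mathcal O_\theta\cap\mathcal V=\varnothing$ for large $K$. Proposition D.1 then gives

$$\limsup_n\pi_n(\mathcal O_\theta)\le e^{-\gamma\delta/\eta}.$$

Since $\mathcal O_\theta$ is open, every limit law $\mu$ has $\mu(\mathcal O_\theta)=0$. By Lemma A.2,

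$$\int W\,d\mu=\int W_K\,d\mu\ge\theta\ge V^*-3\delta.$$

All the measures $\pi_n$ are carried by the compact set $\mathcal D$. It follows that $\int W\,d\pi_n\ge V^*-4\delta$ for small $\eta$ and large $n$. Rescaling $\delta$ completes the proof. ∎

*Proof of Theorem 2.* First fix one pair $\mathcal V,\mathcal V'$. They are disjoint because the two basins are.

Every point $z$ in the closure of $\mathcal V'$ satisfies $z\rightsquigarrow z'$ for all $z'\in A'$. Indeed, follow the flow until it is close to $A'$, jump onto $A'$, and use Definition 2. By Lemma A.1, some $z'\in A'$ has $W_K(z')\le\operatorname{val}(A')$. Proposition D.1 with $\theta=\operatorname{val}(A')+\delta$ therefore gives

$$\pi_n(\mathcal V')\le e^{-\gamma(\operatorname{val}(A)-\operatorname{val}(A')-2\delta)/\eta}\,\pi_n(\mathcal V)+C_\eta/n.$$

The same inequality holds with the two sinks exchanged. Both masses have positive lower limits, so the terms $C_\eta/n$ can be absorbed for large $n$. This proves the estimate for this pair, with $3\delta$ in place of $\delta$.

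Now let $\mathcal V_1,\mathcal V_2$ be any two basin neighborhoods of one sink. For some $t$, the map $\Phi_t$ sends the closure of $\mathcal V_1$ into $\mathcal V_2$. By (A.1) and (A.2), $\pi_n(\mathcal V_2)\ge\frac12\pi_n(\mathcal V_1)-C_\eta/n$ for small $\eta$. So changing the neighborhoods changes the ratio by a bounded factor, with the same $\gamma$ and $K$. Rescaling $\delta$ completes the proof. ∎

*Proof of Theorem 3.* (a) The set $A=\bigcup_lA_l$ is an attractor, and we may shrink $\mathcal V$ to a basin neighborhood. Define sojourns as in Appendix B.1, without the conditions on clocks and excitation. Bounded noise is sub-Gaussian. So Step 1 of the proof of Proposition B.1 gives $P_{\rm out}=2de^{-c_0/\eta}$ for some $c_0>0$.

By tameness, Lemma A.3 applies with $\mathcal C=\mathcal D$, $\mathcal O=\operatorname{int}\mathcal U$ and $\varepsilon=c_0/2$. Lemma D.1 gives the claim with $c=c_0/4$.

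(b) If $A_l\not\subset A^*$, apply Theorem 2 to $A_l$ and a sink of largest value, with $\delta$ smaller than the gap between their values. Every basin neighborhood of $A_l$ then has exponentially small mass. There are finitely many such sinks, so the claim follows from (a).

(c) By (a) and Lemma A.2, every limit law of an admissible noise is a mixture of the invariant measures of the sinks. Hence $\int W\,d\mu\le\max_l\operatorname{val}(A_l)\le V^*$. For (SN), the first inequality is an equality by (b). Theorem 1, applied for every $\delta$, then shows that $\max_l\operatorname{val}(A_l)=V^*$. ∎

*Proof of Theorem 4.* Since $D$ is connected but not strongly connected, it has an edge $i\to j$ that lies on no directed cycle. Let $S$ consist of $i$ and all players with a directed path to $i$. Then $j\notin S$, and no edge enters $S$ from outside.

Give each player two actions, and let $s_k=x_{k1}-1/2$. Define

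$$u_k^\pm=\tfrac12+\mathbb 1\{k=i\}\,s_i^2+\sum_{l\to k}c^\pm_{lk}\,s_l.$$

We take $c^\pm_{lk}=1/(16N)$ on every edge other than $i\to j$, and choose $c^\pm_{ij}$ so that $\sum_{k:\,i\to k}c^\pm_{ik}=\pm1/4$. Both games have payoffs in $[0,1]$ and dependency graph $D$. They differ only in $u_j$.

Let $\vartheta_k=\log(x_{k1}/x_{k2})$. In both games, (MD) reads

$$\dot\vartheta_i=\tanh(\vartheta_i/2)-\lambda\vartheta_i,\qquad\dot\vartheta_k=-\lambda\vartheta_k\quad(k\ne i).$$

As $\lambda<1/2$, there are three rest points. They have $s_i\in\{0,\pm\bar s\}$ for some $\bar s>0$, and $s_k=0$ for $k\ne i$. Every orbit converges to one of them, and the outer two are attractors. At the rest points, $W^\pm=N/2+s_i^2\pm s_i/4$. So $V^*\ge N/2+\bar s^2+\bar s/4$ in both games.

Under a local rule, the joint process of the players in $S$ has the same law in the two games. Take limit laws $\mu^\pm$ along common subsequences. By Lemma A.2 they are carried by the three rest points, and they give $s_i$ the same distribution. Therefore

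$$\int W^+d\mu^++\int W^-d\mu^-\le N+2\bar s^2.$$

One of the two games thus has $\int W\,d\mu\le V^*-\bar s/4$. ∎

*Proof of Corollary 1.* In the variable $\omega=\lambda z$, the mean dynamics are

$$\dot\omega=\lambda\big(\Pi v(\Lambda(\omega/\lambda))-\omega\big).$$

Since $x^*$ is strict, each player's component of $\omega^*=\Pi v(x^*)$ has a unique largest coordinate, at the equilibrium action. So on a small closed ball about $\omega^*$, we have $\Lambda(\omega/\lambda)\to x^*$ uniformly as $\lambda\to0$.

For small $\lambda$, the field points strictly inward on the boundary of this ball. The ball therefore contains an attractor, and $W\ge W(x^*)-\delta/2$ on it. Apply Theorem 1 with $\delta/2$. ∎

*Proof of Corollary 2.* An asymptotically stable rest point is an attractor of value $N$, so $V^*=N$. Since $\|F(z)\|\to\infty$ as $\|z\|\to\infty$, there is $c>0$ such that $W\le N-c$ outside $\mathcal V$. Apply Theorem 1 with $c\delta$ in place of $\delta$. ∎
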